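\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Priori Length Bounds for Image-Reconstruction Algorithms with Non-Coercive Ridge Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that descent algorithms converge on non-convex and non-coercive ridge energies, without assuming that the iterates are bounded.
The profiles must be definable (for instance, semi-algebraic) and, for large $|t|$, non-decreasing in $|t|$.
The length of the whole trajectory is then at most linear in the size of the initialization and of the data.
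The bound is uniform over definable families of profiles, and the condition on their tails is necessary.
In particular, we remove the boundedness hypothesis from the convergence theorem of Goujon, Neumayer, and Unser for weakly convex ridge regularizers, with no change to their energy or to their algorithm.
For spline profiles, we also obtain linear convergence with a factor that is independent of the data and of the initialization.
\end{abstract}

\section{Introduction}
A common way to recover an image $x\in\R^d$ from noisy measurements $y\approx Hx$ is to minimize an energy of the form
\begin{equation}\label{eq:ridge}
\J(x)=\frac12\|Hx-y\|^2+\lambda\sum_{j}\psi_j(w_j^Tx),
\end{equation}
where $\lambda>0$, the filters $w_j^T$ are the rows of a matrix $W$, and the profiles $\psi_j\colon\R\to\R$ penalize the filter responses.
Goujon, Neumayer, and Unser \cite{GNU} learn the filters together with weakly convex spline profiles, a model that they call WCRR-NN.
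They minimize \eqref{eq:ridge} with a safeguarded accelerated gradient descent (AGD).
Their main convergence result \cite[Theorem~4.3]{GNU} assumes that $\J$ is bounded from below, that it has the Kurdyka--\L{}ojasiewicz (KL) property, and that \emph{the iterates are bounded}.
It concludes that the iterates have finite length and converge to a critical point.

The last hypothesis is a real restriction.
Sparsity-promoting profiles tend to flatten at infinity and $H$ usually has a kernel, so that the sublevel sets of $\J$ can be unbounded.
The remedy proposed in \cite[Remark~4.4]{GNU} is to add a small quadratic term to $\J$, although it was never needed in their experiments.
We prove that this term is indeed unnecessary, and we replace finite length by an estimate in terms of the inputs of the algorithm.

\subsection{Convergence of Descent Methods Without Coercivity}
Three lines of work are close to ours.

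\paragraph{Bounded Trajectories}
The abstract KL theorems \cite{ABS,iPiano} require the iterates to have a cluster point.
Josz \cite{Josz} and Josz, Lai, and Li \cite{JLL} replace this by the boundedness of all trajectories of the gradient flow, for the gradient method and for constant momentum, respectively.
They allow for locally Lipschitz gradients and bound the length uniformly over bounded sets of initializations.
However, the boundedness of the flow has to be proved separately, and the stepsize must lie below a threshold that depends on the objective and on the set of initializations.

\paragraph{Error Bounds}
For problems with a piecewise-quadratic structure, the error bounds of Luo and Tseng \cite{LT} give linear convergence without compactness; see \cite{LP} for their relation to the KL exponent.
Wen, Chen, and Pong \cite{WCP} treat extrapolated methods whose momentum stays below a threshold.
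These error bounds can fail for the smooth profiles of Fields-of-Experts models \cite{FoE}, whose energies may have degenerate critical points.
For AGD with gradient restart, linear convergence is proved in \cite{Bao} under strong convexity.

\paragraph{Length Bounds}
Bounds that are proportional to the initial distance to the minimizers are known under convexity or the Polyak--\L{}ojasiewicz inequality \cite{MP,GBR}.
For definable functions, Kurdyka \cite{Kurdyka} and D'Acunto and Kurdyka \cite{DK} bound the length of gradient curves \emph{inside a given bounded set}, the latter uniformly over definable families.
These estimates grow with the set, so that they do not prevent an escape to infinity.

\subsection{Other Guarantees for Weakly Convex and Ridge Regularizers}
The existence of minimizers for non-coercive ridge energies is studied in \cite{NA} by separating the filter responses that remain bounded from those that do not.
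The convergence of critical points and of primal-dual schemes for weakly convex regularizers is analyzed in \cite{Shumaylov}.
We know of no earlier result that bounds the trajectories of descent methods for general non-convex and non-coercive profiles.

\subsection{Outline and Main Contributions}
Section~\ref{sec:outward} introduces a class of energies that extends \eqref{eq:ridge} to multivariate potentials and robust data terms.
Our results are the following.
\begin{itemize}
\item \textbf{Descent sequences:} In Section~\ref{sec:length}, we bound the length of every sequence that satisfies the usual sufficient-decrease and relative-error conditions on such an energy (Theorem~\ref{thm:abstract}).
No cluster point is assumed to exist.
\item \textbf{Inverse problems:} In Section~\ref{sec:inverse}, we deduce that the iterates $z_k$ of safeguarded AGD converge and satisfy
\[
\sum_k\|z_{k+1}-z_k\|\le C\bigl(\|x_0\|+\|y\|+T\bigr)
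\]
for all $x_0$ and $y$, provided that the profiles are definable and $t\psi_j'(t)\ge0$ for $|t|\ge T$ (Theorem~\ref{thm:main}).
A bound of this type holds for every WCRR-NN energy that is bounded from below (Corollary~\ref{cor:wcrr}).
For splines, we add an explicit linear rate (Theorem~\ref{thm:linear}).
\end{itemize}
Section~\ref{sec:conclusion} discusses what remains open.

\section{Outward Potentials}\label{sec:outward}
Our substitute for coercivity constrains the direction of the gradient of each potential, but not its size.

\begin{definition}
Let $\eta\in(0,1]$ and $T\ge0$.
A function $f\in C^1(\R^m)$ is \emph{$(\eta,T)$-outward} if
\begin{equation}\label{eq:outward}
\nabla f(u)^Tu\ge\eta\,\|\nabla f(u)\|\,\|u\|\qquad\text{whenever }\|u\|\ge T.
\end{equation}
\end{definition}

For $m=1$, this means that $tf'(t)\ge0$ for $|t|\ge T$.
Examples are $\log(1+t^2)$, $t^2/(1+t^2)$, $1-\mathrm e^{-t^2}$, and all profiles that are constant near $\pm\infty$.
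A radial function whose profile is non-decreasing on $[T,\infty)$ is $(1,T)$-outward.
We study the sums
\begin{equation}\label{eq:sum}
\J(x)=\sum_{j=1}^Nf_j(u_j),\qquad u_j=u_j(x)=A_jx-b_j\in\R^{m_j},
\end{equation}
of outward potentials.
Such a sum need not be outward itself.

To exclude wild oscillations, we fix an o-minimal structure on the real field \cite{vdD,vdDM}, and \emph{definable} refers to this structure.
The reader may think of semi-algebraic functions, which include splines, or of the structure generated by the exponential, which contains the three formulas above.
A family of functions or sets is definable if it is jointly definable in its variable and in a finite-dimensional parameter.
For instance, the $C^1$ quadratic splines with at most a given number of knots form a definable family.
We use three standard facts \cite{vdD,vdDM}.
\begin{enumerate}[label=(O\arabic*),leftmargin=14mm]
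\item Sets and maps described by first-order formulas in definable objects are definable.
\item Every definable family of nonempty sets has a definable selection.
\item For a definable family of maps $\gamma\colon I\to\R^m$ with $I\subset\R$, there is an integer $n_0$ with the following property.
Each domain $I$ is the union of at most $n_0$ points and open intervals and, on each of these intervals, all coordinates of $\gamma$ are $C^1$ and monotone.
\end{enumerate}

\begin{definition}
Fix matrices $A_j\in\R^{m_j\times d}$, a number $\eta\in(0,1]$, and definable families $\mathcal F_j\subset C^1(\R^{m_j})$ for $j=1,\dots,N$.
The energy \eqref{eq:sum} is \emph{admissible} if, for some $T\ge0$, each $f_j$ is an $(\eta,T)$-outward member of $\mathcal F_j$.
Its \emph{scale} is
\[
r_0=\max(T,\|b_1\|,\dots,\|b_N\|).
\]
A constant is \emph{structural} if it depends only on the $A_j$, on $\eta$, and on the $\mathcal F_j$.
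\end{definition}

Thus, a structural constant depends neither on the $b_j$, nor on $T$, nor on the choice of the $f_j$ within their families.

\section{Length of Descent Sequences}\label{sec:length}
In this section, $\J$ is admissible and $r>0$ satisfies $r\ge r_0$.
We first show that the gradients of the potentials with large arguments cannot cancel.
This reduces $\J$ to finitely many sums of scalar variables.
We then show that each of these sums can enlarge a descent trajectory by at most a constant factor.

\subsection{Decoupling of the Large Responses}
For $S\subset\{1,\dots,N\}$, let $\J_S(x)=\sum_{j\in S}f_j(u_j(x))$.
Let $x_S$ be the orthogonal projection of $x$ onto $(\bigcap_{j\in S}\ker A_j)^\perp$, with $x_\emptyset=0$.
Then, $A_jx_S=A_jx$ for $j\in S$.
Since there are finitely many subsets, there is a structural $\nu\ge1$ such that $\|A_j\|\le\nu$ for all $j$ and
\begin{equation}\label{eq:nu}
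\|x_S\|\le\nu\max_{j\in S}\|A_jx\|\le\nu\Bigl(r+\max_{j\in S}\|u_j\|\Bigr)
\end{equation}
for all $x$ and all nonempty $S$.
The next lemma relies on a separation of scales, in the spirit of the partitions used in many-body scattering \cite{Graf}.

\begin{lemma}\label{lem:gap}
There is a structural $K_1\ge1$ with the following property.
If $S\neq\emptyset$ and $M=\max_{j\in S}\|u_j(x)\|>K_1r$, then there are $S'\subset S$ and $p\in\R^d$ with $\|p\|\le K_1M$ such that
\begin{enumerate}[label=\roman*)]
\item $\|u_j\|<M$ and $A_jp=0$ for $j\in S'$;
\item $\|u_j\|>r$ and $\|A_jp-u_j\|\le\frac\eta2\|u_j\|$ for $j\in S\setminus S'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set $\Gamma=6\nu^2/\eta$ and $K_1=\Gamma^N$.
At most $N-1$ of the numbers $\|u_j\|$, $j\in S$, lie in the $N$ disjoint intervals $(\Gamma^ir,\Gamma^{i+1}r]$, $0\le i<N$.
Hence, one of these intervals, say $(\theta,\Gamma\theta]$, contains none of them.
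Define $S'=\{j\in S\colon\|u_j\|\le\theta\}$ and $p=x_S-x_{S'}$.
Then, i) holds.
Since $r\le\theta<M$, \eqref{eq:nu} gives $\|x_{S'}\|\le2\nu\theta$ and $\|p\|\le4\nu M\le K_1M$.
For $j\in S\setminus S'$, we have $\|u_j\|>\Gamma\theta>r$ and
\[
\|A_jp-u_j\|=\|b_j-A_jx_{S'}\|\le r+2\nu^2\theta\le\tfrac\eta2\Gamma\theta\le\tfrac\eta2\|u_j\|.\qedhere
\]
\end{proof}

Part i) of the following proposition is a nonlinear relative of the bound on scaled projections in \cite{Stewart}.

\begin{proposition}\label{prop:decouple}
There is a structural $K\ge1$ such that the following statements hold.
\begin{enumerate}[label=\roman*)]
\item For every $x\in\R^d$, there are a set $S$ and a point $e$ with $\|e\|\le Kr$ such that
\begin{equation}\label{eq:split}
\J(x)=\J_S(e)+\sum_{j\notin S}f_j(u_j(x)),\qquad\|\nabla\J_S(e)\|\le K\|\nabla\J(x)\|,
\end{equation}
and such that $\|u_j(x)\|>r$ and $\|\nabla f_j(u_j(x))\|\le K\|\nabla\J(x)\|$ for all $j\notin S$.
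\item The energy $\J$ has a global minimizer of norm at most $Kr$.
\end{enumerate}
\end{proposition}
\begin{proof}
i) Start from $S=\{1,\dots,N\}$.
Suppose that $M=\max_{j\in S}\|u_j\|>K_1r$, and let $i\in S$ attain the maximum.
With $S'$ and $p$ from Lemma~\ref{lem:gap}, we have $i\notin S'$, and \eqref{eq:outward} yields
\[
\nabla\J_S(x)^Tp=\sum_{j\in S\setminus S'}\nabla f_j(u_j)^TA_jp\ge\frac\eta2\sum_{j\in S\setminus S'}\|\nabla f_j(u_j)\|\,\|u_j\|\ge\frac\eta2M\|\nabla f_i(u_i)\|.
\]
As $\|p\|\le K_1M$, it follows that
\[
\|\nabla f_i(u_i)\|\le\frac{2K_1}\eta\|\nabla\J_S(x)\|,\qquad\|\nabla\J_{S\setminus\{i\}}(x)\|\le\Bigl(1+\frac{2\nu K_1}\eta\Bigr)\|\nabla\J_S(x)\|.
\]
We remove $i$ from $S$ and repeat.
After at most $N$ removals, $\|u_j\|\le K_1r$ for every $j$ that is left in $S$.
The point $e=x_S$ then satisfies $\|e\|\le2\nu K_1r$, $\J_S(e)=\J_S(x)$, and $\nabla\J_S(e)=\nabla\J_S(x)$.
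This proves i).

ii) Fix $x'\in\R^d$ and let $\Phi(x)=\sum_j\|u_j(x)\|^2$.
Both $\Phi$ and $\J$ are invariant along $\bigcap_j\ker A_j$, and $\Phi$ is coercive on the orthogonal complement of this space.
Hence, $\Phi$ attains its minimum over $\{\J\le\J(x')\}$ at some $x$ in this complement.
Suppose that $\max_j\|u_j(x)\|>K_1r$, and apply Lemma~\ref{lem:gap} with $S=\{1,\dots,N\}$.
For $j\notin S'$ and all $u$ close to $u_j$, we have $\|u\|>T$ and $\|A_jp-u\|\le\eta\|u\|$, so that $\nabla f_j(u)^TA_jp\ge0$.
Consequently, $\J(x-\epsilon p)\le\J(x)$ for small $\epsilon>0$.
Moreover, $\|u_j-\epsilon A_jp\|\le(1-\epsilon/2)\|u_j\|$ for $j\notin S'$, while the other responses are unchanged.
Thus, $\Phi(x-\epsilon p)<\Phi(x)$, which is a contradiction.
We infer from \eqref{eq:nu} that $\|x\|\le2\nu K_1r$.
Since $x'$ was arbitrary, the infimum of $\J$ equals its minimum over the closed ball of this radius.
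\end{proof}

\subsection{Reduction to Scalar Variables}
We now describe each term of \eqref{eq:split} by its value alone.

\begin{definition}
Let $f\in C^1(\R^m)$ and $\Omega\subset\R^m$.
A \emph{chart} of $(f,\Omega)$ consists of an interval $V$ that is bounded from below (possibly a single point) and of a monotone function $\mu\colon V\to[0,\infty)$ such that
\[
\mu(f(u))\le\|\nabla f(u)\|\qquad\text{for all }u\in\Omega\text{ with }f(u)\in V.
\]
With the convention $1/0=\infty$, we associate with it the function
\[
\Lambda(v)=\int_{V\cap(-\infty,v)}\frac{\mathrm dw}{\mu(w)},\qquad v\in V.
\]
\end{definition}

For $u\in\Omega$, let $\rho(u)=\sup\{\|u'\|\colon u'\in\Omega,\ f(u')<f(u)\}$, where $\sup\emptyset=0$.
The next lemma is the talweg argument of \cite{Kurdyka,DK}, in the form that we need.

\begin{lemma}\label{lem:charts}
For every definable family of pairs $(f,\Omega)$ with $f\in C^1(\R^m)$ and $\Omega\subset\R^m$ closed and nonempty, there is an integer $n_1$ with the following property.
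If $\rho$ is finite on $\Omega$, then $f(\Omega)$ is covered by the intervals of at most $n_1$ charts, each of which satisfies
\begin{equation}\label{eq:talweg}
\Lambda(f(u))\le2m\rho(u)\qquad\text{for all }u\in\Omega\text{ with }f(u)\in V.
\end{equation}
\end{lemma}
\begin{proof}
Let $I$ be the set of the levels $v\in f(\Omega)$ for which $\|\nabla f\|$ attains its minimum on $\Omega\cap\{f=v\}$, and call this minimum $\mu(v)$.
If $\rho$ is finite, then $f(\Omega)$ is bounded from below and the level sets with $v<\sup f(\Omega)$ are compact.
Thus, $I$ misses at most one point of $f(\Omega)$.

By (O1) and (O2), we can select a minimizer $\gamma(v)$ definably in $v$ and in the parameter of the family.
By (O3), $f(\Omega)$ splits into a uniformly bounded number of points and open intervals such that $\mu$ and the coordinates of $\gamma$ are $C^1$ and monotone on each interval.
Each point gives a chart with $\mu=0$ and $\Lambda=0$.
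On an open interval $V$, we differentiate $f(\gamma(w))=w$ and obtain $1\le\mu(w)\sum_{i=1}^m|\gamma_i'(w)|$.
For $w<f(u)$, the monotone functions $\gamma_i$ take their values in $[-\rho(u),\rho(u)]$.
Integration gives \eqref{eq:talweg}.
\end{proof}

\begin{lemma}\label{lem:spiral}
Let $f$ be $(\eta,T)$-outward, and let $\Omega$ be a connected component of $\{u\colon\|u\|\ge r\}$.
Then, $\rho(u)\le\mathrm e^{\pi/\eta}\|u\|$ for all $u\in\Omega$.
\end{lemma}
\begin{proof}
Let $u,u'\in\Omega$ with $s_1=\log(\|u'\|/\|u\|)\ge\pi/\eta$.
There is a $C^1$ path $\omega$ on the unit sphere, parameterized by $[0,s_1]$ and of speed at most $\eta$, that joins $u/\|u\|$ to $u'/\|u'\|$.
(For $m=1$, it is constant.)
The curve $\gamma(s)=\mathrm e^s\|u\|\omega(s)$ joins $u$ to $u'$ within $\Omega$ and satisfies $\|\gamma'-\gamma\|\le\eta\|\gamma\|$.
By \eqref{eq:outward}, $\nabla f(\gamma)^T\gamma'\ge0$, so that $f(u')\ge f(u)$.
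\end{proof}

\subsection{Length Estimate}
The following proposition is the core of the paper.
Its parameter $t$ plays the role of the distance traveled, but the map $\xi$ need not be continuous.

\begin{proposition}\label{prop:path}
There are structural constants $B$ and $n_*$ with the following property.
Let $\kappa,\ell>0$, and let $\xi\colon[0,\ell]\to\R^d$ be such that $c=\J\circ\xi$ is continuous and piecewise affine, with finitely many pieces and negative slopes.
Assume that, except at the breakpoints of $c$,
\[
\|\xi(t)\|\le r+t\qquad\text{and}\qquad\|\nabla\J(\xi(t))\|\le\kappa|c'(t)|.
\]
Then, $r+\ell\le(1+B\kappa)^{n_*}r$.
\end{proposition}
\begin{proof}
We write $|F|$ for the outer Lebesgue measure of $F\subset[0,\ell]$.

\emph{Step 1: Labels.}
For every $S$, fix charts from Lemma~\ref{lem:charts} for $\J_S$ on the closed ball of radius $Kr$ about the origin.
For every $j$, fix charts for $f_j$ on each component of $\{\|u\|\ge r\}$, which is possible by Lemma~\ref{lem:spiral}.
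These pairs belong to definable families whose parameters are $r$, the $b_j$, and the parameters of the $\mathcal F_j$.
Hence, the number of charts has a structural bound.

For each $t$ that is not a breakpoint, apply Proposition~\ref{prop:decouple}~i) at $\xi(t)$.
The \emph{label} of $t$ consists of the set $S$, of the component that contains $u_j$ for each $j\notin S$, and, for each term of the sum in \eqref{eq:split}, of one of its charts that contains its value.
The number of labels has a structural bound.

Let $E$ be the set of the times with a given label.
Let $(V_i,\mu_i)$, $i=1,\dots,n$, be the charts of this label, where $n\le N+1$, and let $v_i(t)\in V_i$ be the values of the corresponding terms.
We have $\|u_j(\xi(t))\|\le2\nu(r+t)$.
Therefore, Proposition~\ref{prop:decouple} and Lemmas~\ref{lem:charts} and~\ref{lem:spiral} give a structural $K_2$ such that, for all $t\in E$ and all $i$,
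\begin{equation}\label{eq:label}
c(t)=\sum_{h=1}^nv_h(t),\qquad\mu_i(v_i(t))\le K_2\kappa|c'(t)|,\qquad\Lambda_i(v_i(t))\le K_2(r+t).
\end{equation}
Set $B=(N+1)^2K_2^2$.
We call a set $F\subset[0,\ell]$ \emph{short} if
\[
|F\cap[t_0,\ell]|\le B\kappa(r+t_0)\qquad\text{for every }t_0\in F.
\]
We shall show that $E$ is, up to one point, the union of at most $n+1$ short sets.

\emph{Step 2: A change of variables.}
Let $s\in E$, let $w$ differ from $c/n$ by a constant, and define
\[
G(i,w,s)=\bigl\{t\colon w(t)\in V_i,\ w(t)\le v_i(s),\ \mu_i(w(t))\le K_2\kappa|c'(t)|\bigr\}.
\]
On this Borel set, $1\le nK_2\kappa|w'|/\mu_i(w)$.
Since $w$ is strictly decreasing, we get
\begin{equation}\label{eq:change}
|G(i,w,s)|\le nK_2\kappa\,\Lambda_i(v_i(s))\le\frac{B\kappa}n(r+s).
\end{equation}

Let $I_\uparrow$ be the set of the indices for which $\mu_i$ is non-decreasing.
For the remaining indices, which form the set $I_\downarrow$, $\mu_i$ is non-increasing.
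For $t\in E$, we put
\[
q(t)=\sum_{i\in I_\uparrow}\inf V_i+\sum_{i\in I_\downarrow}v_i(t)\le c(t),
\]
and we split $E$ into
\[
E_-=\{t\in E\colon c(t)\le q(s)\text{ for some }s\in E\text{ with }s\le t\},\qquad E_+=E\setminus E_-.
\]

\emph{Step 3: The set $E_-$.}
Let $t_0\in E_-$, and choose $s\in E$ with $s\le t_0$ and $c(t_0)\le q(s)$.
Define $w_i=v_i(s)-(q(s)-c)/n$.
For $t\in E$ with $t>t_0$,
\[
0<q(s)-c(t)\le q(s)-q(t)=\sum_{i\in I_\downarrow}\bigl(v_i(s)-v_i(t)\bigr).
\]
Hence, $v_i(t)\le w_i(t)\le v_i(s)$ for some $i\in I_\downarrow$.
It follows that $w_i(t)\in V_i$ and $\mu_i(w_i(t))\le\mu_i(v_i(t))$.
By \eqref{eq:label}, $t\in G(i,w_i,s)$.
We sum \eqref{eq:change} over $i\in I_\downarrow$ and find that $E_-$ is short.

\emph{Step 4: The set $E_+$.}
Assume that $E_+\ne\emptyset$.
All $s,t\in E_+$ satisfy $q(s)\le c(t)$.
For $s\le t$, this follows from the definition of $E_+$ and, for $s>t$, from $q(s)\le c(s)<c(t)$.
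Thus, $q_*=\sup_{E_+}q$ is finite and
\begin{equation}\label{eq:upper}
0\le c(t)-q_*\le c(t)-q(t)=\sum_{i\in I_\uparrow}\bigl(v_i(t)-\inf V_i\bigr),\qquad t\in E_+.
\end{equation}
For $i\in I_\uparrow$, define
\[
w_i=\inf V_i+\frac{c-q_*}n,\qquad E_{+,i}=\{t\in E_+\colon\inf V_i<w_i(t)\le v_i(t)\}.
\]
By \eqref{eq:upper}, these sets cover $E_+$, except possibly for the single time at which $c=q_*$.
Let $t_0\le t$ belong to $E_{+,i}$.
Then, $w_i(t)\in V_i$, $w_i(t)\le w_i(t_0)\le v_i(t_0)$, and $\mu_i(w_i(t))\le\mu_i(v_i(t))$.
Hence, $t\in G(i,w_i,t_0)$, and $E_{+,i}$ is short by \eqref{eq:change}.

\emph{Step 5: Summation.}
Up to finitely many points, $[0,\ell]$ is now covered by nonempty short sets $F_1,\dots,F_{n'}$, where $n'$ is at most a structural $n_*$.
We order them so that $\tau_i=\inf F_i$ is non-decreasing, and we set $\tau_{n'+1}=\ell$.
Then, $\tau_1=0$.
By letting $t_0\in F_i$ tend to $\tau_i$, we obtain $|F_i|\le B\kappa(r+\tau_i)$.
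Only $F_1,\dots,F_i$ can meet $[0,\tau_{i+1})$, so that
\[
r+\tau_{i+1}\le r+B\kappa\sum_{h=1}^i(r+\tau_h).
\]
By induction, $r+\tau_{i+1}\le(1+B\kappa)^ir$.
The case $i=n'$ gives the claim.
\end{proof}

We now turn to sequences $(z_k)_{k\ge0}$ with steps $s_k=z_k-z_{k-1}$.
We use the first two conditions of the KL framework \cite{ABS,iPiano}: for some $\alpha,\beta>0$ and all $k\ge1$,
\begin{enumerate}[label=(H\arabic*),leftmargin=14mm]
\item $\J(z_k)+\alpha\|s_k\|^2\le\J(z_{k-1})$;
\item $\|\nabla\J(z_k)\|\le\beta(\|s_k\|+\|s_{k+1}\|)$.
\end{enumerate}
The third condition of that framework, which asks for a cluster point, is not needed.

\begin{theorem}\label{thm:abstract}
There are structural constants $C$ and $n$ with the following property.
Let $\J$ be admissible with an $L$-Lipschitz gradient.
Then, every sequence that satisfies (H1) and (H2) converges to a critical point of $\J$, and
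\begin{equation}\label{eq:abstract}
\sum_{k\ge1}\|s_k\|\le C\Bigl(1+\frac{\beta+L}\alpha\Bigr)^n\bigl(\|z_0\|+r_0\bigr).
\end{equation}
\end{theorem}
\begin{proof}
For $i\ge0$, let $\Pi_i$ be the polygonal line through $z_{2i}$, $z_{2i+1}$, and $z_{2i+2}$, and let $\ell_i$ be its length.
By (H1), and by (H2) at $k=2i+1$,
\begin{equation}\label{eq:blocks}
\J(z_{2i})-\J(z_{2i+2})\ge\frac\alpha2\ell_i^2,\qquad\|\nabla\J\|\le(\beta+L)\ell_i\ \text{ on }\Pi_i.
\end{equation}
Fix $\bar r>r_0$.
Proposition~\ref{prop:decouple}~ii) gives a global minimizer $x^*$ with $\|x^*\|\le K\bar r$.
Since $\J(z_0)-\J(x^*)\le\frac L2\|z_0-x^*\|^2$, all $\ell_i$ are at most $\sqrt{L/\alpha}\,(\|z_0\|+K\bar r)$.
We set
\[
r=\bar r+\|z_0\|+\sqrt{L/\alpha}\,(\|z_0\|+K\bar r),\qquad\kappa=\frac{2(\beta+L)}\alpha.
\]
Let $\tau_i=\sum_{h<i}\ell_h$, and let $c$ be the piecewise-affine function with $c(\tau_i)=\J(z_{2i})$.
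This is consistent because $\ell_i=0$ implies that $z_{2i}=z_{2i+2}$.
Set $\xi(\tau_i)=z_{2i}$.
For $t\in(\tau_i,\tau_{i+1})$, the intermediate value theorem gives a point $\xi(t)\in\Pi_i$ with $\J(\xi(t))=c(t)$.
For such $t$, \eqref{eq:blocks} yields $c'(t)\le-\alpha\ell_i/2<0$ and $\|\nabla\J(\xi(t))\|\le\kappa|c'(t)|$.
In addition, $\|\xi(t)\|\le\|z_0\|+\tau_i+\ell_i\le r+t$.

Proposition~\ref{prop:path}, applied on $[0,\tau_i]$, now shows that $\tau_i\le(1+B\kappa)^{n_*}r$ for every $i$.
We let $i\to\infty$ and $\bar r\to r_0$ to obtain \eqref{eq:abstract} with $n=n_*+1$.
In particular, $(z_k)$ is a Cauchy sequence, and its limit is critical by (H2).
\end{proof}

\begin{remark}
Gradient descent with any constant stepsize $h\in(0,2/L)$ satisfies (H1) and (H2) with $\alpha=1/h-L/2$ and $\beta=1/h$.
For $h=1/L$, the whole prefactor in \eqref{eq:abstract} is structural.
\end{remark}

\section{Application to Inverse Problems}\label{sec:inverse}
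We return to the energy \eqref{eq:ridge}.
As in \cite{GNU}, we assume throughout this section that $\nabla\J$ is $L$-Lipschitz and that $\J$ is $\lambda$-weakly convex, which means that $\J+\frac\lambda2\|\cdot\|^2$ is convex.

\subsection{Accelerated Gradient Descent}
We recall the safeguarded AGD of \cite[Algorithm~1]{GNU}, without its stopping rule.
Given $x_0\in\R^d$ and $a>1$, set $z_0=x_1=x_0$ and $t_0=t_1=1$.
For $k\ge1$, perform the following steps.
\begin{enumerate}
\item Form the trial point $\tilde z=x_k+\frac{t_{k-1}-1}{t_k}(x_k-x_{k-1})$.
\item Accept $z_k=\tilde z$ if
\begin{equation}\label{eq:test}
\nabla\J(\tilde z)^T(\tilde z-z_{k-1})+\frac{a\lambda}2\|\tilde z-z_{k-1}\|^2\le0.
\end{equation}
Otherwise, restart with $z_k=x_k$ and $t_k=1$.
\item Set $x_{k+1}=z_k-\frac1L\nabla\J(z_k)$ and $t_{k+1}=\frac12\bigl(1+\sqrt{1+4t_k^2}\bigr)$.
\end{enumerate}
We write $g_k=\nabla\J(z_k)$ and $d_k=x_k-x_{k-1}$.
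Then, $z_k=x_k+\omega_kd_k$ with $\omega_k\in[0,1]$, and we have $s_1=0$ and $\omega_2=0$.
For $k\ge2$,
\begin{equation}\label{eq:steps}
\omega_kd_k=s_k+\tfrac1Lg_{k-1},\qquad d_{k+1}=s_k-\tfrac1L(g_k-g_{k-1}),\qquad\|d_{k+1}\|\le2\|s_k\|.
\end{equation}

Conditions (H1) and (H2) are verified in \cite{GNU}; we repeat the short argument to fix the constants.
After a restart, the descent lemma gives $\J(z_{k-1})-\J(z_k)\ge\frac L2\|s_k\|^2$.
After an accepted step, weak convexity and \eqref{eq:test} give
\[
\J(z_{k-1})-\J(z_k)\ge-g_k^Ts_k-\frac\lambda2\|s_k\|^2\ge\frac{(a-1)\lambda}2\|s_k\|^2.
\]
Hence, (H1) holds with
\begin{equation}\label{eq:alpha}
\alpha=\tfrac12\min\bigl(L,(a-1)\lambda\bigr).
\end{equation}
From \eqref{eq:steps} and $\omega_2=0$, we get for $k\ge1$ that
\begin{equation}\label{eq:H2}
\|g_k\|=L\|\omega_{k+1}d_{k+1}-s_{k+1}\|\le2L\|s_k\|+L\|s_{k+1}\|,
\end{equation}
which implies (H2) with $\beta=2L$.

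\begin{theorem}\label{thm:main}
Fix $H$, $W$, and a definable family $\mathcal F\subset C^1(\R)$.
There are constants $C$ and $n$, which depend only on $H$, $W$, and $\mathcal F$, with the following property.
Assume that the profiles $\psi_j\in\mathcal F$ satisfy, for some $T\ge0$,
\begin{equation}\label{eq:tail}
t\,\psi_j'(t)\ge0\qquad\text{for }|t|\ge T.
\end{equation}
Then, for every $y$ and every $x_0$, the sequences $(z_k)$ and $(x_k)$ of safeguarded AGD converge to the same critical point of $\J$.
With $\alpha$ from \eqref{eq:alpha}, it holds that
\begin{equation}\label{eq:main}
\frac1{3L}\sum_{k\ge1}\|\nabla\J(z_k)\|\le\sum_{k\ge0}\|z_{k+1}-z_k\|\le C\Bigl(\frac L\alpha\Bigr)^n\bigl(\|x_0\|+\|y\|+T\bigr).
\end{equation}
\end{theorem}
\begin{proof}
The data term is the $(1,0)$-outward potential $\frac12\|\cdot\|^2$ evaluated at $Hx-y$.
The potentials $\lambda\psi_j$ are $(1,T)$-outward and belong to the definable family of the positive multiples of members of $\mathcal F$.
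Thus, $\J$ is admissible with $r_0=\max(T,\|y\|)$.
Theorem~\ref{thm:abstract} applies with $\beta=2L$.
Since $L/\alpha\ge2$, it gives the second inequality in \eqref{eq:main}, together with the convergence of $(z_k)$.
The first inequality follows from \eqref{eq:H2}.
Finally, $x_{k+1}-z_k=-g_k/L$ tends to zero.
\end{proof}

If $\mathcal F$ consists of all $C^1$ quadratic splines with at most a given number of knots, then $C$ and $n$ do not depend on the learned spline coefficients or on the positions of the knots.

\begin{remark}
Condition \eqref{eq:tail} is necessary for an even definable profile $\psi$ to yield convergence for all $H$, $W$, $y$, and $x_0$.
Indeed, if it fails for every $T$, then definability gives $\psi'<0$ on some half-line $[\bar t,\infty)$.
Take $d=2$, $H=(1,0)$, $W=(0,1)$, $y=0$, and $x_0=(0,\bar t)$.
By induction, the second coordinate of $x_k$ is non-decreasing and that of $z_k$ is at least $\bar t$.
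No critical point lies in this region, so that the iterates do not converge.
For $\psi(t)=1/(2+2t^2)$, this energy is nonnegative and semi-algebraic.
Hence, the boundedness hypothesis of \cite[Theorem~4.3]{GNU} cannot be deleted for arbitrary KL energies.
The linear growth in \eqref{eq:main} is optimal, too: for $H=I$ and $\psi_j=0$, the length is at least $\|x_0-y\|$.
\end{remark}

The profiles of a WCRR-NN are $\psi_j=\zeta_j^{-2}\psi(\zeta_j\,\cdot)$ with $\zeta_j>0$, where $\psi$ is an even $C^1$ quadratic spline with finitely many knots that is affine near $\pm\infty$.
The parameterization in \cite{GNU} does not fix the sign of its slope at infinity.
Nevertheless, both signs are covered.

\begin{corollary}\label{cor:wcrr}
Assume that $\J$ is a WCRR-NN energy that is bounded from below.
Then, safeguarded AGD converges to a critical point from every initialization, and
\[
\sum_{k\ge0}\|z_{k+1}-z_k\|\le C'(1+\|x_0\|+\|y\|),
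\]
where $C'$ does not depend on $x_0$ or $y$.
\end{corollary}
\begin{proof}
If the slope of $\psi$ at $+\infty$ is nonnegative, then \eqref{eq:tail} holds and Theorem~\ref{thm:main} applies.
Suppose that it is negative.
Any $v\in\ker H$ with $Wv\ne0$ would give $\J(tv)\to-\infty$ as $t\to\infty$, so that $\ker H\subset\ker W$.
For a small $\epsilon>0$, the matrix $H^TH-\epsilon W^TW$ is therefore positive semidefinite with kernel $\ker H$.
Let $\tilde H$ be its square root, and let $\tilde y=\tilde H^+H^Ty$, where $\tilde H^+$ is the pseudoinverse.
Since $H^Ty\in(\ker H)^\perp=\operatorname{ran}\tilde H$, we have $\tilde H\tilde y=H^Ty$.
Up to an additive constant,
\[
\J(x)=\frac12\|\tilde Hx-\tilde y\|^2+\lambda\sum_j\tilde\psi_j(w_j^Tx),\qquad\tilde\psi_j(t)=\psi_j(t)+\frac\epsilon{2\lambda}t^2.
\]
As the $\psi_j'$ are bounded, the $\tilde\psi_j$ satisfy \eqref{eq:tail} for some $T$ that is independent of $y$.
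This rewriting does not affect the iterates, and Theorem~\ref{thm:main} gives the claim.
\end{proof}

\subsection{Linear Convergence for Spline Profiles}
We first sharpen the descent estimate.
The next lemma uses only the standing assumptions of this section.

\begin{lemma}\label{lem:energy}
Let $D=3+2\lambda/\alpha$.
For $k\ge2$, it holds that
\[
L\|d_{k+1}\|^2+\frac1L\|g_{k-1}\|^2+\alpha\|s_k\|^2\le L\|d_k\|^2+D\bigl(\J(z_{k-1})-\J(z_k)\bigr).
\]
\end{lemma}
\begin{proof}
Write $s=s_k$, $h=g_k-g_{k-1}$, and $\Delta=\J(z_{k-1})-\J(z_k)$.
The two identities in \eqref{eq:steps} give
\begin{equation}\label{eq:kinetic}
L\|d_{k+1}\|^2-L\|\omega_kd_k\|^2+\tfrac1L\|g_{k-1}\|^2=-2g_k^Ts+\tfrac1L\|h\|^2.
\end{equation}
A convex function $F$ with an $L'$-Lipschitz gradient satisfies $F(u)-F(v)-\nabla F(v)^T(u-v)\ge\|\nabla F(u)-\nabla F(v)\|^2/(2L')$ \cite[Theorem~2.1.5]{Nesterov}.
We apply this to $F=\J+\frac\lambda2\|\cdot\|^2$ with $L'=L+\lambda$, $u=z_{k-1}$, and $v=z_k$.
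Together with $h^Ts\ge-\lambda\|s\|^2$ and $\|h\|\le L\|s\|$, this yields
\[
2\Delta+2g_k^Ts+\lambda\|s\|^2\ge\frac{\|h+\lambda s\|^2}{L+\lambda}\ge\frac{\|h\|^2-\lambda^2\|s\|^2}{L+\lambda}\ge\frac{\|h\|^2}L-\lambda\|s\|^2.
\]
Hence, \eqref{eq:kinetic} is at most $2\Delta+2\lambda\|s\|^2$.
By (H1), this is at most $D\Delta-\alpha\|s\|^2$.
The claim follows since $\omega_k\le1$.
\end{proof}

Suppose now that the $\psi_j$ are $C^1$ quadratic splines with finitely many knots.
By choosing one polynomial piece of each $\psi_j$ in \eqref{eq:ridge}, we obtain a finite set $\mathcal Q$ of quadratic polynomials on $\R^d$.
Let $\sigma$ be the smallest positive eigenvalue among their Hessians, with $\sigma=L$ if there is none.
Note that $\sigma$ does not depend on $y$.
The first half of the next proof follows the error-bound approach of \cite{LT,LP}.

\begin{theorem}\label{thm:linear}
Let the $\psi_j$ be $C^1$ quadratic splines with finitely many knots, and assume that $\J$ is bounded from below.
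Then, for every $x_0$, safeguarded AGD converges to a critical point $\hat z$, and
\[
\|z_k-\hat z\|=O\bigl((1+\delta)^{-k/2}\bigr),\qquad\delta=\frac1L\min\Bigl(\frac{2\sigma}{3+2\lambda/\alpha},\frac\alpha4\Bigr).
\]
\end{theorem}
\begin{proof}
Let $\J_\infty=\lim_k\J(z_k)$.
By (H1) and (H2), $g_k\to0$.
To each $k$, we assign a $q\in\mathcal Q$ with $q(z_k)=\J(z_k)$ and $\nabla q(z_k)=g_k$.
Consider a $q$ that is assigned infinitely often, and let $Q$ be its Hessian.
The range of the affine map $\nabla q$ is closed, so that $q$ has a critical point $x_q$.
Therefore,
\[
q(x)-q(x_q)=\tfrac12\nabla q(x)^TQ^+\nabla q(x),\qquad x\in\R^d.
\]
We pass to the limit along the indices assigned to $q$ and find that $q(x_q)=\J_\infty$.
As $\mathcal Q$ is finite, it follows for all large $k$ that
\begin{equation}\label{eq:PL}
2\sigma\bigl(\J(z_k)-\J_\infty\bigr)\le\|g_k\|^2.
\end{equation}

Set $\mathcal E_k=D(\J(z_k)-\J_\infty)+L\|d_{k+1}\|^2\ge0$.
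For large $k$, Lemma~\ref{lem:energy}, \eqref{eq:PL}, the monotonicity of $(\J(z_k))$, and \eqref{eq:steps} give
\[
\mathcal E_{k-1}-\mathcal E_k\ge\frac1L\|g_{k-1}\|^2+\alpha\|s_k\|^2\ge\frac{2\sigma}L\bigl(\J(z_k)-\J_\infty\bigr)+\frac\alpha4\|d_{k+1}\|^2\ge\delta\mathcal E_k.
\]
Hence, $\alpha\|s_k\|^2\le\mathcal E_{k-1}=O((1+\delta)^{-k})$.
Summation of the steps gives the convergence and its rate, and the limit is critical because $g_k\to0$.
\end{proof}

\begin{remark}
The factor $\delta$ does not depend on $y$, but the implied constant does.
By contrast, \eqref{eq:main} shows that at most $O(1/\epsilon)$ iterates satisfy $\|\nabla\J(z_k)\|\ge\epsilon$, uniformly over bounded sets of $x_0$ and $y$.
This uniform count is sharp, even for WCRR-NNs.
Take $d=1$, $H=W=\lambda=1$, and $L=2$.
Let $\psi'$ be the odd function that equals $t$ on $[0,1]$, $2-t$ on $[1,2]$, and $0$ on $[2,\infty)$.
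For $y=2+\epsilon$, we have $\J'=-\epsilon$ on $[1,2]$.
Start from $x_0=1$.
While the iterates remain in $[1,2]$, the test \eqref{eq:test} and the restart rule force $0\le s_k\le2\epsilon$, and \eqref{eq:steps} gives $s_{k+1}=\epsilon/2+\omega_{k+1}s_k\in(0,3\epsilon]$.
Thus, at least $1/(3\epsilon)$ iterates satisfy $|\J'(z_k)|=\epsilon$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For sums of definable outward potentials, the boundedness of a descent sequence is a consequence of the descent conditions.
Its length is controlled linearly by the initialization and by the data.
For the WCRR-NN energies of \cite{GNU} that are bounded from below, the unmodified algorithm therefore converges from every initialization, with an a priori length bound and at a linear rate.

Our argument uses the structure \eqref{eq:sum} and definability, which is stronger than the KL property.
The constants $C$ and $n$ come from a count of charts and may grow very fast with the dimension, and it would be useful to have realistic values for convolutional filters.
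As in \cite{GNU}, the limit is only shown to be a critical point; we leave open when it is a local minimizer.

\end{document}
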